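\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cC{\mathcal C}
\def\cS{\mathcal S}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\cY{\mathcal Y}
\def\cI{\mathcal I}
\def\cU{\mathcal U}
\def\obs{\operatorname{obs}}
\def\cov{\operatorname{cov}}
\def\var{\operatorname{var}}
\def\vol{\operatorname{vol}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\rad{\operatorname{rad}}
\def\pr{\operatorname{pr}}
\def\dist{\operatorname{dist}}
\def\heff{\widehat\tau_{\mathrm{eff}}}

\begin{document}

\title{\bf Smallest randomization-valid joint confidence regions in randomized block $2^K$ factorial experiments}
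\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint inference on factorial effects in randomized block experiments is usually based on a Wald ellipsoid with a conservative covariance estimator. We determine how small a joint confidence region can be if its validity is to rest on randomization alone. For bounded outcomes and covariates, the smallest asymptotic volume is that of the smallest set having probability $1-\alpha$ under every member of a convex family of centered normal laws. The family consists of the efficient covariances that the data cannot tell apart. We prove this bound for all valid procedures, and construct a procedure that attains it to any prescribed accuracy, simultaneously for all numbers of blocks, block sizes, and propensity scores bounded away from zero. The region is centered at an exactly unbiased, locally minimax estimator that pools covariate information across small blocks. The joint problem behaves differently from the problem for one effect. With large balanced blocks, a Neyman-type ellipsoid has at most $\sqrt{\mathrm e}$ times the optimal volume, for every $K$. With small blocks, every Wald ellipsoid based on a conservative covariance matrix can be too wide by a factor of order $2^{K/2}$ per dimension, and no recalibrated ellipsoid need be optimal.
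\end{abstract}

\section{Introduction}

Factorial experiments in randomized blocks go back to Fisher (1935) and Yates (1937). Their error analysis has been debated for just as long, because treatment effects may vary between units and between blocks (Neyman, 1935). Randomization-based inference permits arbitrary variation of this kind (Dasgupta et al., 2015; Li and Ding, 2017). The price is that the covariance of an estimator depends on potential outcomes that are never observed together. The standard response is to estimate a matrix that dominates this covariance and to report the Wald ellipsoid.

Liu, Ren and Yang (2021) developed this approach for randomized block $2^K$ factorial experiments. They proved a joint central limit theorem for general block structures, proposed four covariate-adjusted estimators, and compared the areas of the resulting regions. They asked how to extend the sharp variance bound of Aronow et al.\ (2014) to these experiments, and how to pool blocks for covariate adjustment when small and large blocks coexist. Both questions are parts of a larger one: how small can a valid joint confidence region be?

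Earlier work treats the covariance and the center of the region separately. For one contrast of two arms, sharp variance bounds were obtained by Robins (1988) and Aronow et al.\ (2014), with covariates by Wang et al.\ (2020), and within strata by Yu et al.\ (2024). Gao et al.\ (2025) used multi-marginal optimal transport for several arms. Fogarty (2018), Pashley and Miratrix (2021) and Bai et al.\ (2026a) gave conservative variance estimators for small blocks. Mukerjee et al.\ (2018) and Harshaw et al.\ (2021) optimized within classes of quadratic bounds. For the center, efficiency bounds are known when units are sampled independently (Hahn, 1998; Armstrong, 2022; Rafi, 2023; Bai et al., 2026b), and Park and Kang (2021) improved on the usual estimator in multilevel data by using the outcomes of peers. Sudijono et al.\ (2026) studied global minimax estimation in finite populations. None of these papers gives a lower bound for joint regions. An additional difficulty arises for such regions: the covariance matrices compatible with the data need not have a largest member, so there may be no sharp bound to estimate.

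Our first contribution is the exact first-order solution. Theorem~\ref{thm:lower} bounds the size of every valid region from below, with no restriction on its center or shape. Theorems~\ref{thm:est} and~\ref{thm:region} attain the bound. The results hold in the finite population framework, uniformly over block structures. They cover one large block, many pairs, blocks with one unit per treatment combination, slowly growing blocks, and any mixture of these.

Our second contribution is to measure the Wald approach against this optimum. It is nearly optimal with large balanced blocks (Proposition~\ref{prop:wald}). With small blocks it can fail by a factor that grows exponentially in $K$, however the conservative covariance estimator is chosen (Theorem~\ref{thm:gap}).

Section 2 sets up the framework. Section 3 states the lower bound, and Section 4 constructs the estimator and the region. Section 5 makes the comparison with ellipsoids, and Section 6 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

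\section{Framework and notation}

\subsection{Potential outcomes and honest confidence regions}

There are $n$ units in $M$ blocks and $Q=2^K$ treatment combinations, or arms. Block $m$ has $n_{[m]}$ units, of which $n_{[m]q}\ge1$ are assigned to arm $q$. The assignment $Z$ is uniform given these counts and independent across blocks. Put $\pi_{[m]}=n_{[m]}/n$ and $e_{[m]q}=n_{[m]q}/n_{[m]}$. Unit $i$ has fixed covariates $X_i$ and fixed potential outcomes $Y_i=(Y_i(1),\dots,Y_i(Q))^\T$, and we observe $X_i$, $Z_i$ and $Y_i(Z_i)$. The target is
\[
\tau=n^{-1}\sum_{i=1}^n DY_i\in\R^F,\qquad D=(d_1,\dots,d_Q).
\]
For the vector of all factorial effects, $F=Q-1$ and row $f$ of $D$ is $(2/Q)g_f^\T$, where the generating vectors $g_f\in\{-1,1\}^Q$ are orthogonal to each other and to the vector of ones. Sections 2--4 allow any fixed matrix $D$.

\begin{condition}\label{cond}
For a fixed $p\ge0$, a fixed compact set $\cY\subset[-1,1]$ and a fixed $e_0>0$, we have $X_i\in[0,1]^p$, $Y_i(q)\in\cY$ and $e_{[m]q}\ge e_0$ for all $i$, $m$ and $q$.
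\end{condition}

A \emph{population} $\cP$ consists of the design, the covariates and the potential outcomes. Let $\mathfrak P_n$ be the set of all populations with $n$ units that satisfy Condition~\ref{cond}. Nothing else is assumed about the blocks. Fix $\alpha\in(0,1)$. A closed random set $\cC_n\subset\R^F$, computed measurably from the observed data, is \emph{honest} if
\[
\liminf_{n\to\infty}\ \inf_{\cP\in\mathfrak P_n}\pr_\cP(\tau\in\cC_n)\ge1-\alpha .
\]
With binary outcomes $\tau$ lies on a lattice, and a region of volume zero can be honest. We therefore measure the size of a set $A$ by
\[
|A|_\eta=\vol\{x:\dist(x,A)\le\eta\},
\]
where $\eta>0$ is arbitrarily small.

\subsection{Notation}

Up to the labels of its units, a block is a triple $B=(b,e,\nu)$ of its size, its propensity vector and the empirical law of its $(X_i,Y_i)$. We adjoin \emph{infinite blocks} $(\infty,e,\nu)$, where $\min_qe_q\ge e_0$ and $\nu$ is any law on $[0,1]^p\times\cY^Q$. The resulting space $\mathbb B$ is compact under the metric $|1/b-1/b'|+\|e-e'\|+W_1(\nu,\nu')$, where $W_r$ denotes Wasserstein distance. A \emph{profile} is a probability measure on $\mathbb B$. The profile of a population is $G=\sum_m\pi_{[m]}\delta_{B_m}$.

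An observed block is $O=(b,e,\nu_1,\dots,\nu_Q)$, where $\nu_q$ is the empirical law of $(X_i,Y_i(q))$ in arm $q$. For an infinite block, $\nu_q$ is the marginal law of $(X,Y(q))$ under $\nu$. Observed blocks form a compact space under the analogous metric. The \emph{observable law} $P=\obs(G)$ is the law of $O$ when $B\sim G$ is randomized. Its empirical version is $\widehat P=\sum_m\pi_{[m]}\delta_{O_m}$. Fix $1$-Lipschitz functions $f_1,f_2,\dots$ on the space of observed blocks whose span is dense in the continuous functions, and put
\[
\|P-P'\|_*=\sum_k2^{-k}\Big|\int f_k\,\mathrm d(P-P')\Big|\le W_1(P,P').
\]
This norm metrizes weak convergence. By compactness, every sequence of populations has a subsequence whose profiles converge. Our limit statements also apply along subsequences of $n$.

We write $N_\Sigma$ for the centered normal law with covariance $\Sigma$, and $x^{\otimes2}=xx^\T$. Matrix inequalities are in the positive semidefinite order, and matrix norms are Frobenius norms. The letter $C$ denotes constants that depend only on $p$, $Q$, $e_0$, $D$ and $\alpha$. For a $Q\times Q$ matrix $S$, let
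\[
\Psi_e(S)=D\{\diag(S_{qq}/e_q)-S\}D^\T .
\]
The linear map $\Psi_e$ preserves order, because $\Psi_e(yy^\T)$ is the covariance of $d_zy(z)/e_z$ when $z\sim e$.

\subsection{The identified set of efficient covariances}

The blocked difference-in-means estimator is $n^{-1}\sum_mT^0_m$, where
\[
T^0_m=\sum_{i\in[m]}d_{Z_i}Y_i(Z_i)/e_{[m]Z_i}
\]
is unbiased for $t_m=\sum_{i\in[m]}DY_i$. Its covariance is $V^0(G)/n$, where
\[
V^0(G)=\int\Psi_e\{S(B)\}\,\mathrm dG,\qquad S(B)=(1-1/b)^{-1}\cov_\nu(Y).
\]
The map $V^0$ is linear and continuous. We next define the most that covariates can remove from it.

The \emph{type} of a finite block is $a=(be_1,\dots,be_Q)$. For a block of type $a$, write $x$ for its covariates, $y$ for its $b\times Q$ array of potential outcomes, and $y(z)$ for the outcomes seen under assignment $z$. Let $\cH_a$ be the space of bounded Borel functions $h$ such that
\[
\sum_zh\{x,z,y(z)\}=0\quad\text{for all $x$ and $y$}.
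\]
These are the statistics that can be subtracted from $T^0$ without creating bias. Let $z^{ij}$ be $z$ with entries $i$ and $j$ exchanged. A \emph{swap statistic} is a function
\begin{equation}\label{eq:swap}
g(x,z,v_{-ij})-g(x,z^{ij},v_{-ij}),
\end{equation}
where $g$ is bounded and Borel, and $v_{-ij}$ lists the observed outcomes of the units other than $i$ and $j$.

\begin{prop}\label{prop:swap}
The space $\cH_a$ consists of the finite sums of swap statistics.
\end{prop}

For two arms, this is in essence the leave-two-out representation of Spiess (2025). Let $G_a$ be the restriction of $G$ to type $a$, with the units listed in uniformly random order. Let $P_a$ be the measure of $(x,z,y(z))$ induced by $G_a$ and an independent uniform $z$. It is determined by $P=\obs(G)$. Let $h_a$ be the coordinatewise projection of $T^0$ on the closure of $\cH_a$ in $L^2(P_a)$. Projections of this kind are familiar from missing data theory (Robins et al., 1994; Berrett, 2024). For an infinite block, let $\mu(X)=E_\nu(Y\mid X)$, which is determined by $\nu_1,\dots,\nu_Q$. Define
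\begin{gather*}
\Delta(P)=\sum_a\frac1b\int h_a^{\otimes2}\,\mathrm dP_a+\int_{b=\infty}\Psi_e[\cov\{\mu(X)\}]\,\mathrm dP,\\
V(G)=V^0(G)-\Delta\{\obs(G)\},\qquad \cS(P)=\{V(G):\obs(G)=P\}.
\end{gather*}

\begin{prop}\label{prop:basic}
(a) The map $\obs$ is linear and continuous, and $\sup_{\mathfrak P_n}E\|\widehat P-P\|_*=O(n^{-1/(2p+6)})$.

(b) With the integrals in the sum taken over $G_a$ and $z$,
\begin{equation}\label{eq:V}
V(G)=\sum_a\frac1b\int(T^0-h_a-t)^{\otimes2}+\int_{b=\infty}\Psi_e\{E_\nu\cov(Y\mid X)\}\,\mathrm dG .
\end{equation}
For every observable law $P$, the set $\cS(P)$ is a compact convex set of positive semidefinite matrices.

(c) If there are no covariates, then $\Delta(P)=0$.
\end{prop}

\section{The smallest attainable volume}

Call a Borel set $A\subset\R^F$ \emph{valid for} a set $\cS$ of covariance matrices if $N_\Sigma(A)\ge1-\alpha$ for all $\Sigma\in\cS$. Define
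\[
v_\alpha(\cS)=\inf\{\vol(A):A\text{ is valid for }\cS\}.
\]
Let $\cN_\delta(\cP)$ be the set of populations that have the same design and covariates as $\cP$, and an observable law within $\delta$ of that of $\cP$ in the norm $\|\cdot\|_*$.

\begin{theorem}\label{thm:lower}
Let $\cP_n\in\mathfrak P_n$ have observable laws $P_n\to P$, and let $\delta,\eta>0$.

(a) Every honest $\cC_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\cP'\in\cN_\delta(\cP_n)}E_{\cP'}|\sqrt n\,\cC_n|_\eta\ \ge\ v_\alpha\{\cS(P)\}.
\]

(b) Let $\ell\ge0$ be bounded, Lipschitz and symmetric, with convex sublevel sets. Every estimator $\widehat\tau$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\cP'\in\cN_\delta(\cP_n)}E_{\cP'}\ell\{\sqrt n(\widehat\tau-\tau)\}\ \ge\ \max_{\Sigma\in\cS(P)}\int\ell\,\mathrm dN_\Sigma .
\]
\end{theorem}

Theorem~\ref{thm:lower} applies even to procedures designed with knowledge of $P$. Their shapes may depend on the data, and their centers may be biased or nonlinear. The proof constructs several priors on finite populations that give the data exactly the same law. Under these priors the posterior laws of $\tau$ are nearly normal, with a common center and with covariances that range over a translate of $\cS(P)$. An honest region has to cover all of them at once. The passage from coverage to expected volume follows the idea of Pratt (1961).

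\begin{remark}
Let $\lambda$ be a finite measure on the nonsingular members of $\cS$, and let $f_\lambda$ be the density of $\int N_\Sigma\,\mathrm d\lambda$. Every valid $A$ has $\vol(A)\ge(1-\alpha)\lambda(\cS)-\int(f_\lambda-1)_+$. Hence $\{f_\lambda\ge1\}$ is optimal whenever it is valid and has probability exactly $1-\alpha$ on the support of $\lambda$. The natural candidates are thus level sets of normal mixtures, as with the least favorable distributions of Elliott et al.\ (2015).
\end{remark}

\section{Covariate adjustment and an optimal region}

\subsection{Adjustment within and across blocks}

We first adjust within each block, dropping the index $m$. Let $\Pi=I-11^\T/b$, and let $\mathsf K$ be the matrix with entries $\exp(-\|X_i-X_j\|^2)$. Put
\[
H=\Pi\mathsf K\Pi\,(\Pi\mathsf K\Pi+\sqrt b\,I)^{-1}.
\]
Let $W_q\in\R^b$ have entries $1\{Z_i=q\}/e_q-1$, and let $\widehat y$ be the $b\times Q$ matrix with entries $1\{Z_i=q\}Y_i(q)/e_q$. With $\gamma_q=b(1-e_q)/\{(b-1)e_q\}$, define
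\[
T=\sum_qd_q\sum_i\widehat y_{iq}\{1-(HW_q)_i+\gamma_qH_{ii}\}.
\]
This is kernel ridge adjustment with a diagonal bias correction of the kind used by Lu et al.\ (2025).

Small blocks carry too little information for this step to be efficient, so we also learn across blocks, in the spirit of Robbins (1951). For each type, take the statistics \eqref{eq:swap} with $(i,j)=(1,2)$ and with $g$ equal to the indicator of one assignment times a monomial in $(x,v_{-12})$. Average each of them over all relabelings of the units, and set it to zero on blocks of other types. List these countably many statistics as $\chi_1,\chi_2,\dots$. Let $\psi_m\in\R^n$ have entries $\chi_k(O_m)/(2kn_{[m]})$ for $k\le n$. Then $E\psi_m=0$ and $\|\psi_m\|\le2/n_{[m]}$. With $\lambda=n^{-1/8}$, define
\begin{gather*}
\widehat\Gamma_{-m}=\Big(\frac1n\sum_{l\ne m}\psi_l\psi_l^\T+\lambda I\Big)^{-1}\frac1n\sum_{l\ne m}\psi_lT_l^\T,\\
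\widehat U_m=T_m-\widehat\Gamma_{-m}^\T\psi_m,\qquad \heff=\frac1n\sum_m\widehat U_m .
\end{gather*}
Write $V_n=n\cov(\heff)$ and $\Delta_n=V^0(G_n)-V_n$, where $G_n$ is the profile of the population. We estimate the gain $\Delta_n$ by
\[
\widehat\Delta=\frac1n\sum_{n_{[m]}\le n^{1/4}}\big\{(T_m^0)^{\otimes2}-\widehat U_m^{\otimes2}\big\}
+\frac1n\sum_{n_{[m]}>n^{1/4}}\Psi_{e_{[m]}}\big\{\widehat y_m^\T(2H_m-H_m^2)\widehat y_m\big\}.
\]

\begin{theorem}\label{thm:est}
The estimator $\heff$ is exactly unbiased. Uniformly over $\mathfrak P_n$, the matrix $V_n$ is bounded, the $W_2$ distance between the law of $\sqrt n(\heff-\tau)$ and $N_{V_n}$ tends to zero, and $E\|\widehat\Delta-\Delta_n\|=O(n^{-1/16})$. If $P_n\to P$, then $\Delta_n\ge\Delta(P)-o(1)I$.
\end{theorem}

Along any subsequence with $G_n\to G$, Theorem~\ref{thm:est} gives $V_n\le V(G)+o(1)I$. Therefore $\heff$ attains the bound in Theorem~\ref{thm:lower}(b) for all losses at once. This answers the pooling question of Liu, Ren and Yang (2021): no rule for merging blocks, followed by any adjustment, has a smaller local minimax risk.

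\subsection{The confidence region}

Let $\mathbb M=\{\Sigma:0\le\Sigma\le C_0I\}$, where $C_0$ is large enough that $\mathbb M$ contains every $V^0(G)$ and every $V_n$. Let $\mathfrak S$ be the space of nonempty compact convex subsets of $\mathbb M$, which is compact in the Hausdorff metric. Define
\[
\widehat f(\Sigma)=\min_{G'}\big\{\|\obs(G')-\widehat P\|_*+\|\Sigma-V^0(G')+\widehat\Delta\|\big\},\qquad
\widehat\cS=\{\Sigma\in\mathbb M:\widehat f(\Sigma)\le1/\log n\},
\]
where the minimum is over all profiles. The function $\widehat f$ is convex. If $\widehat\cS$ is empty, replace it by $\mathbb M$.

\begin{lemma}\label{lem:select}
For every $\epsilon>0$ there is a continuous positive function $\rho$ on $\mathfrak S\times\{u\in\R^F:\|u\|=1\}$ such that, for all $\cS\in\mathfrak S$, the set
\[
A(\cS)=\{ru:\|u\|=1,\ 0\le r\le\rho(\cS,u)\}
\]
is valid for $\cS$ and has volume at most $v_\alpha(\cS)+\epsilon$.
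\end{lemma}

The proposed region is $\cC_n^*=\heff-n^{-1/2}A(\widehat\cS)$.

\begin{theorem}\label{thm:region}
For every $\epsilon>0$, the region $\cC_n^*$ is honest. Moreover, there is an $\eta>0$ such that, for every sequence $\cP_n\in\mathfrak P_n$ with $P_n\to P$,
\[
\limsup_{n\to\infty}E_{\cP_n}|\sqrt n\,\cC_n^*|_\eta\le v_\alpha\{\cS(P)\}+2\epsilon .
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:region} identify $v_\alpha\{\cS(P)\}$ as the smallest attainable volume. They also give a statement that involves no limiting law.

\begin{corollary}\label{cor}
With $\epsilon$ and $\eta$ as in Theorem~\ref{thm:region}, every honest $\cC_n$ and every $\delta>0$ satisfy
\[
\limsup_{n\to\infty}\ \sup_{\cP\in\mathfrak P_n}\Big\{E_\cP|\sqrt n\,\cC_n^*|_\eta-\sup_{\cP'\in\cN_\delta(\cP)}E_{\cP'}|\sqrt n\,\cC_n|_\eta\Big\}\le2\epsilon .
\]
\end{corollary}

\section{Comparison with Wald-type regions}

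Suppose that a covariance estimator is asymptotically conservative for all populations and has a limit $B$ determined by $P$. If the center is efficient, then $B\ge\Sigma$ for all $\Sigma\in\cS(P)$. The rescaled Wald region converges to
\[
\mathcal E(B)=\{B^{1/2}x:\|x\|^2\le\chi^2_F(1-\alpha)\}.
\]
We compare its volume with $v_\alpha\{\cS(P)\}$.

\subsection{One effect, additive effects, or only large blocks}

\begin{prop}\label{prop:wald}
(a) If $\cS(P)$ has a largest member $\overline\Sigma$, then $v_\alpha\{\cS(P)\}=\vol\mathcal E(\overline\Sigma)$. This happens if $F=1$, or if $P=\obs(G)$ for a profile in which all units have the same effect vector $DY$.

(b) Suppose that $F\le Q-1$, and that $P$ is concentrated on infinite blocks with $e_q=1/Q$ for all $q$. The Neyman-type matrix
\[
B=Q\sum_qd_qd_q^\T\int E_\nu\var\{Y(q)\mid X\}\,\mathrm dP
\]
dominates $\cS(P)$, and $\vol\mathcal E(B)\le\sqrt{\mathrm e}\;v_\alpha\{\cS(P)\}$.
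\end{prop}

For two arms, one large block and no covariates, $\overline\Sigma$ is the bound of Aronow et al.\ (2014). Part (b) shows that, with large balanced blocks, no sharpening of the covariance estimator can reduce the volume by more than $40\%$, however many factors there are.

\subsection{Many small blocks}

Consider the classical randomized complete block design, with one unit per arm in each block. Suppose that there are no covariates and that all $F=Q-1$ factorial effects are of interest. Then $P$ is the law of the observed vector $Y^{\mathrm{obs}}\in\R^Q$ of a block. The usual estimator is the between-block covariance of the estimated effects, which counts all block-by-treatment interaction as error.

Randomization restricts the error much more than this. Let $\bar S=\int S(B)\,\mathrm dG$. For every set $\mathcal A$ of at least two effects, we show that
\begin{equation}\label{eq:pool}
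\tr\bar S\le\frac1{|\mathcal A|-1}\sum_{f\in\mathcal A}\var_P(g_f^\T Y^{\mathrm{obs}}),\qquad V(G)\le Q\,D\diag(\bar S_{qq})D^\T .
\end{equation}
Thus two effects that are stable across blocks bound the error variance of every effect, with no additivity assumption. However, they bound only the total $\tr\bar S$, and may not reveal which arms contribute to it. A dominating matrix must then allow for a large contribution from every arm simultaneously. A confidence region has to allow only for one allocation of the total at a time.

Let $\rad(A)$ be the radius of the ball in $\R^F$ with the same volume as $A$.

\begin{theorem}\label{thm:gap}
In this design, with $\cY=[-1,1]$, the inequalities \eqref{eq:pool} hold. For each $K\ge2$ there are an observable law $P$ and a scale $s>0$ with the following properties, where $o(1)$ refers to $K\to\infty$ with $\alpha$ fixed.

(a) A linear image $A$ of an $\ell_1$ ball is valid for $\cS(P)$ and has $\rad(A)\le\{2.97+o(1)\}s$.

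(b) Every centered ellipsoid $A$ that is valid for $\cS(P)$ has $\rad(A)\ge\{2\sqrt{\log(1/\alpha)}-o(1)\}s$.

(c) Every matrix $B$ that dominates $\cS(P)$ has
\[
\rad\{\mathcal E(B)\}\ge s\sqrt{\chi^2_F(1-\alpha)}=\{1+o(1)\}2^{K/2}s .
\]
\end{theorem}

By (a) and (c), the best conservative Wald region is too wide by a factor of at least about $2^{K/2}/3$ per dimension. At $\alpha=0.05$ the constant in (b) is $3.46$. For large $K$, even an optimally shaped and calibrated ellipsoid is then at least $16\%$ too wide per dimension. Neither loss can occur for a single effect, by Proposition~\ref{prop:wald}(a).

\section{Discussion}

We have determined the smallest asymptotic volume of a randomization-valid joint confidence region in a randomized block factorial experiment. The covariates enter through the identified gain $\Delta(P)$ and through the restrictions they place on profiles. The remaining uncertainty about the covariance is described by a convex set, which cannot in general be replaced by one matrix without loss.

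The results have limitations. Outcomes and covariates are bounded, whereas the central limit theorem of Liu, Ren and Yang (2021) needs only moment conditions. The numbers $K$ and $p$ are fixed in Theorems~\ref{thm:lower}--\ref{thm:region}, and Theorem~\ref{thm:gap} compares the limiting problems for different $K$. The region $\cC_n^*$ establishes attainability but is not an efficient algorithm: it involves a convex program over profiles, and its convergence may be slow. We have not evaluated it numerically. Relaxations such as \eqref{eq:pool} are easy to compute, and it would be useful to know how much of the optimal gain they recover in practice.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

We use Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) and the following results.
\begin{itemize}
\item[(F1)] If $A$ is convex and symmetric and $\Sigma\le\Sigma'$, then $N_\Sigma(A+x)\le N_\Sigma(A)$ and $N_{\Sigma'}(A)\le N_\Sigma(A)$ (Anderson, 1955).
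\item[(F2)] For complete randomization of $b$ units, $\var f(Z)\le(2b)^{-1}\sum_{i<j}E\{f(Z)-f(Z^{ij})\}^2$. This is the spectral gap of random transpositions (Diaconis and Shahshahani, 1981).
\item[(F3)] For complete randomization of $b\to\infty$ units, suppose that the propensities have positive limits, the finite population covariances of the outcomes converge, and the largest squared centered outcome is $o(b)$. Then the centered arm means, multiplied by $\sqrt b$, are jointly asymptotically normal (Li and Ding, 2017).
\end{itemize}

\section{Proofs of Propositions \ref{prop:swap} and \ref{prop:basic}}

\paragraph{Proposition \ref{prop:swap}.}
The bijection $z\mapsto z^{ij}$ does not change the outcomes of the other units, so swap statistics belong to $\cH_a$.

Conversely, let $h\in\cH_a$ and fix $y^\circ\in\cY$. For a set $J$ of units, let $v^J$ equal $v$ on $J$ and $y^\circ$ elsewhere. Put
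\[
h_J(x,z,v)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}h(x,z,v^{J'}).
\]
Then $h=\sum_Jh_J$, and $h_J$ depends on $v$ only through its entries in $J$. Fix an assignment $z^\circ$. Let the array $y^{J'}$ have $y_i(z_i^\circ)=v_i$ for $i\in J'$, and all other entries equal to $y^\circ$. The sum $\sum_{J'\subset J}(-1)^{|J\setminus J'|}h\{x,z,y^{J'}(z)\}$ equals $h_J(x,z,v)$ if $z$ agrees with $z^\circ$ on $J$. Otherwise it vanishes, because its terms cancel in pairs. Summing over $z$ shows that $h_J$ sums to zero over the assignments that agree with $z^\circ$ on $J$.

Hence $h_J(x,z,v)$ is the average of $h_J(x,z,v)-h_J(x,z\circ\sigma,v)$ over the permutations $\sigma$ that fix $J$ pointwise. Write each $\sigma$ as a product of transpositions of units outside $J$, and telescope. Every term has the form \eqref{eq:swap}. \hfill$\square$

\paragraph{Proposition \ref{prop:basic}.}
Partition $[0,1]^p\times\cY$ into cells of side $b^{-1/(p+3)}$, and bound the variance of each cell frequency. This shows that the empirical law in arm $q$ has expected $W_1$ distance at most $Cb^{-1/(p+3)}$ from the corresponding marginal of $\nu$. So the law of $O$ is continuous in $B$ at infinite blocks. It is also continuous within each finite type, and each type is open and closed in $\mathbb B$. Furthermore,
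\[
\var\int f_k\,\mathrm d\widehat P\le C\sum_m\pi_{[m]}^2n_{[m]}^{-1/(p+3)}\le Cn^{-1/(p+3)} .
\]
This proves (a).

Since $t$ does not depend on $z$, it is orthogonal to $\cH_a$. Pythagoras' theorem and the law of total covariance give \eqref{eq:V}. The set $\{G:\obs(G)=P\}$ is compact and convex, and $V$ is affine and continuous on it. This proves (b).

Without covariates, exchanging the labels of units $i$ and $j$ preserves $P_a$ and $T^0$, and changes the sign of \eqref{eq:swap}. So $h_a=0$. Also $\mu$ is constant, which proves (c). \hfill$\square$

\section{Proof of Lemma \ref{lem:select}}

We first record three facts about Borel functions $k:\R^F\to[0,1]$ with finite integral.

(G1) \emph{Rearrangement.} Define $\rho_k(u)^F=F\int_0^\infty k(ru)r^{F-1}\,\mathrm dr$ and $A_k=\{ru:0\le r\le\rho_k(u)\}$. Then $\vol(A_k)=\int k$, and $N_\Sigma(A_k)\ge\int k\,\mathrm dN_\Sigma$ for every $\Sigma$. To see this, let $\Sigma$ have rank $j\ge1$. Given its direction, the radius of a draw from $N_\Sigma$ has density proportional to $r^{j-1}\exp(-cr^2)$ for some $c>0$. The ratio of this density to $r^{F-1}$ is decreasing, so an initial segment is optimal on each ray. For $\Sigma=0$, note that $0\in A_k$. Consequently $v_\alpha(\cS)$ is also the infimum of $\int k$ subject to $\int k\,\mathrm dN_\Sigma\ge1-\alpha$ on $\cS$.

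(G2) \emph{Change of level.} Fix a continuous, compactly supported $k_0:\R^F\to[0,1]$ with $k_0(0)=1$ and $\int k_0\,\mathrm dN_\Sigma\ge1-\alpha/2$ on $\mathbb M$. Replacing $k$ by $(1-2\omega/\alpha)k+(2\omega/\alpha)k_0$ shows that $v_\alpha(\cS)\le v_{\alpha+\omega}(\cS)+C\omega$ for small $\omega>0$.

(G3) \emph{Convolution.} For $\Omega\ge0$, the function $k'(x)=\int k(x+x')\,\mathrm dN_\Omega(x')$ satisfies $\int k'=\int k$ and $\int k'\,\mathrm dN_\Sigma=\int k\,\mathrm dN_{\Sigma+\Omega}$.

Suppose that $\cS\in\mathfrak S$ has a nonsingular member $\Sigma_0$. For a valid set $A$ and $0<\beta<1$, put
\[
k(x)=\pr\{\sqrt{1-\beta}\,x+\sqrt\beta\,\xi\in A\},\qquad\xi\sim N_{\Sigma_0}.
\]
This function is Lipschitz, with a constant that depends only on $\beta$ and the smallest eigenvalue of $\Sigma_0$. Its integral is $(1-\beta)^{-F/2}\vol(A)$. Because $\cS$ is convex,
\[
\int k\,\mathrm dN_\Sigma=N_{(1-\beta)\Sigma+\beta\Sigma_0}(A)\ge1-\alpha\qquad(\Sigma\in\cS).
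\]
Cut $k$ off continuously outside a large ball and mix it with a little of $k_0$. We obtain a continuous, compactly supported $k_\cS$ with
\begin{equation}\label{eq:ks}
k_\cS(0)>0,\qquad\min_{\Sigma\in\cS}\int k_\cS\,\mathrm dN_\Sigma>1-\alpha,\qquad\int k_\cS<v_\alpha(\cS)+\epsilon/2 .
\end{equation}
If $\cS$ has no nonsingular member, then by convexity its members have a common null vector $w$. In that case $v_\alpha(\cS)=0$, and $k_\cS(x)=k_0(x)(1-|w^\T x|/\beta)_+$ satisfies \eqref{eq:ks} for small $\beta$.

Next, $v_\alpha$ is lower semicontinuous on $\mathfrak S$. Let $\cS_i\to\cS$. We may assume that $\cS$ has a nonsingular member $\Sigma_0$. Smooth nearly optimal sets for $\cS_i$ as above, using members of $\cS_i$ that converge to $\Sigma_0$. The resulting functions have a common Lipschitz constant, so their coverage on $\cS$ is at least $1-\alpha-o(1)$. By (G1) and (G2), $v_\alpha(\cS)\le(1-\beta)^{-F/2}\liminf v_\alpha(\cS_i)$. Now let $\beta\to0$.

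Thus each $\cS$ has a neighborhood such that, for all $\cS'$ in it, $k_\cS$ has coverage at least $1-\alpha$ on $\cS'$ and integral at most $v_\alpha(\cS')+\epsilon$. Take a finite subcover of $\mathfrak S$, and average the corresponding functions with a continuous partition of unity. Applying (G1) to the average gives $\rho$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}

Pass to a subsequence along which the lower limit is attained and $G_n\to G$. Then $\obs(G)=P$. Fix a small $\zeta>0$. Choose $G_1,\dots,G_J$ with $\obs(G_j)=P$ such that the matrices $\Sigma_j=V(G_j)$ form a $\zeta$-net of $\cS(P)$. The constants in $O(\zeta)$ below do not depend on $\zeta$ or $J$. We pass to further subsequences whenever bounded averages need to converge.

\paragraph{Step 1: finite models with a common observed law.}
Round every covariate and outcome coordinate to a finite grid, with error at most $\zeta$ and with rounded outcomes in $\cY$. Use cut points that are not atoms of the coordinates of $\int\nu\,\mathrm dG$. Let $N$ be the number of grid points for $(X,Y)$. Choose $L$ such that $N/L\le\zeta^2$ and $P(L<b<\infty)\le\zeta$.

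An \emph{item} of $\cP_n$ is either a block of size at most $L$, or a unit in a larger block. We keep the actual covariates and draw new, grid-valued potential outcomes $A_i$ for each item $i$. For each $j$, define the law $p_{ij}$ of $A_i$ as $\zeta$ times the uniform law plus $1-\zeta$ times the following law.
\begin{itemize}
\item For a block of type $a$ with rounded covariates $\xi$, use the conditional law of the rounded outcome array given $\xi$ under $G_{j,a}$.
\item Classify blocks with $b>L$ by $e$ and by the $Q$ rounded laws of $(X,Y(q))$. Use finitely many cells with $G$-null boundaries and diameter at most $\zeta$, measuring laws in total variation. For a cell $\kappa$, let $\bar\nu_{j\kappa}$ be the average under $G_j$ of the rounded $\nu$ over the infinite blocks in $\kappa$. For a unit with rounded covariate $\xi$ in a block of cell $\kappa$, use $\bar\nu_{j\kappa}(\cdot\mid\xi)$.
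\end{itemize}
Undefined laws are taken to be uniform. Since $\obs(G_j)=P$ for all $j$, the law $p_i^z$ of the part $A_i(z)$ observed under an assignment $z$ of item $i$ does not depend on $j$. Write $E_j$ for expectation under $p_{ij}$ and the randomization.

The frequencies of the classes $(a,\xi)$, up to order, and of the cells $\kappa$ converge to their values under $G$. Blocks with $L<b<\infty$ have limiting weight at most $\zeta$, and so do the cells that contain no mass of infinite blocks. Both contribute $O(\zeta)$ to all averages below. In any other cell $\kappa$, the rounded law of a randomly chosen unit of a redrawn block is within $O(\zeta)$ of $\bar\nu_{j\kappa}$ in total variation.

\paragraph{Step 2: efficient rules in the finite models.}
Write $n\tau=\sum_it_i(A_i)$. For a block item, let $\tilde h_i$ be the projection of $T^0$ on the statistics whose average over $z$ is zero for every grid array, and put $\phi_i=T^0-\tilde h_i$. For a unit item, put
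\[
\phi_i=d_z\{A_i(z)-m_i(z)\}/e_z+Dm_i,\qquad m_i=E_jA_i .
\]
These rules do not depend on $j$, and their randomization mean is $t_i(A_i)$ for every $A_i$. Define $V_j'=\lim n^{-1}\sum_iE_j(\phi_i-t_i)^{\otimes2}$. We claim that, for one matrix $\Omega\ge0$,
\begin{equation}\label{eq:shift}
V_j'=\Sigma_j+\Omega+O(\zeta)\qquad(j=1,\dots,J).
\end{equation}

A block item contributes $E_j(T^0-t_i)^{\otimes2}-E\tilde h_i^{\otimes2}$. A unit item contributes $\Psi_e(\cov_jA_i)$. The sum of the latter over a block is $b\Psi_e$ applied to the covariance of the outcomes of a randomly chosen unit, minus a term that depends only on the $m_i$. In both cases the subtracted term is free of $j$. The remaining terms, summed and divided by $n$, converge to $V^0(G_j)+O(\zeta)$. Here we use that rounding and uniform contamination change $\Psi_e\{S(B)\}$ by $O(\zeta)$, and that the outcome means vary by $O(\zeta)$ within a cell. Therefore
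\[
V_j'-V_1'=V^0(G_j)-V^0(G_1)+O(\zeta)=\Sigma_j-\Sigma_1+O(\zeta).
\]

It remains to show that $V_1'\ge\Sigma_1-C\zeta I$. For block items, discard the uniform component, which contributes a positive semidefinite matrix. The statistics $\tilde h_i$, composed with rounding, define an element of $\cH_a^F$. The minimizing property of $h_a$ and the triangle inequality in $L^2$ therefore bound the contribution of type $a$ from below by the corresponding term of \eqref{eq:V}, minus $C\zeta I$ times the mass of that type.

For unit items, the contribution of cell $\kappa$ per unit weight is $\Psi_e\{E\cov(Y\mid\xi)\}+O(\zeta)$, computed under $\bar\nu_{1\kappa}$. This holds because $E\cov(Y\mid\xi)$ is Lipschitz in total variation. Conditioning additionally on the block and on the unrounded $X$ decreases the expected conditional covariance. Undoing the rounding of $Y$ changes it by $O(\zeta)$. We obtain the last term of \eqref{eq:V} as a lower bound, up to $C\zeta I$. This proves \eqref{eq:shift}, with $\Omega=V_1'-\Sigma_1+C\zeta I$.

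\paragraph{Step 3: priors with concentric posteriors.}
Let $o_i=(z,A_i(z))$ be the data of item $i$, and put $u_{ij}=\phi_i-E_j(t_i\mid o_i)$. There is an $\R^F$-valued signed measure $\sigma_{ij}$ on the values of $A_i$, of total mass zero, whose marginal on $A_i(z)$ is $u_{ij}(z,\cdot)p_i^z$ for every $z$.

For a block item, $u_{ij}$ is orthogonal to every statistic whose average over $z$ is zero for all arrays. So the family $\{u_{ij}(z,\cdot)p_i^z\}_z$ annihilates the kernel of $h\mapsto\sum_zh\{z,A(z)\}$. It therefore lies in the range of the adjoint map, which takes a signed measure to its marginals. The total mass is $Eu_{ij}=0$. For a unit item, each $u_{ij}(z,\cdot)p_i^z$ has mass zero. We take the sum over $z$ of its product with the uniform law on the other coordinates.

Stack the $u_{ij}$ and $\sigma_{ij}$ over $j$ to obtain $u_i$ and $\sigma_i$, with values in $\R^{FJ}$. For fixed $\zeta$, they are bounded uniformly in $i$ and $n$. Put
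\[
U_n=n^{-1/2}\sum_iu_i,\qquad\cI=\lim n^{-1}\sum_iEu_i^{\otimes2},\qquad B_j=\lim n^{-1}\sum_iE_j\cov_j(t_i\mid o_i).
\]
Then $V_j'=\cI_{jj}+B_j$, where $\cI_{jj}$ is the $j$th diagonal block of $\cI$.

Define \emph{prior $j$} as follows. Draw $\theta$ uniformly from the ball of radius $R$ in the range of $\cI$. Given $\theta$, draw the $A_i$ independently from $p_{ij}+n^{-1/2}\theta^\T\sigma_i$. These are probability laws for large $n$, because of the uniform component. Given $\theta$, the likelihood ratio of the data against $\theta=0$ is $\prod_i(1+n^{-1/2}\theta^\T u_i)$. So the data have the same law under all $J$ priors.

Let $\Xi_n=n^{-1/2}\sum_i(t_i-\phi_i)$, and let $\mathrm{BL}$ denote bounded Lipschitz distance. We claim that, under prior $j$,
\begin{equation}\label{eq:post}
\limsup_{n\to\infty}E\,\mathrm{BL}\big\{\mathrm{law}(\Xi_n\mid\text{data}),N_{V_j'}\big\}\le\omega(R),\qquad\lim_{R\to\infty}\omega(R)=0 .
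\end{equation}

At $\theta=0$, an average over items of uniformly bounded functions of $o_i$ has variance $O(1/n)$. Indeed, the $o_i$ are independent given $Z$, and bounded functions of the assignments of two units in a block of size $b$ have covariance $O(1/b)$. Given $Z$, the $u_i$ are independent, bounded and centered. Hence $U_n$ converges in law to $N_\cI$, and the likelihood ratio equals $\exp(\theta^\T U_n-\theta^\T\cI\theta/2)+o_p(1)$. Both quantities are uniformly integrable, by Hoeffding's inequality, so this approximation holds in $L^1$. Integrating over $\theta$ shows that the posterior of $\theta$ is asymptotically equivalent, in total variation, to the normal law with mean $\cI^+U_n$ and covariance $\cI^+$, truncated to the ball. Here $\cI^+$ is the pseudoinverse.

By Le Cam's third lemma, given $\theta$, the vector $U_n$ is asymptotically normal with mean $\cI\theta$ and covariance $\cI$. The expected mass removed by the truncation therefore has a limit that vanishes as $R\to\infty$. Also $U_n-\cI\cI^+U_n=o_p(1)$. Thus the posterior law of $\cI\theta-U_n$ is $N_\cI$, up to an error of the kind allowed in \eqref{eq:post}.

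Now condition on $\theta$ and the data. The $A_i$ remain independent. With $s_{ij}=\sigma_i/p_{ij}$, we have $E_j(s_{ij}\mid o_i)=u_i$, and the conditional mean of $t_i$ is
\[
E_j(t_i\mid o_i)+n^{-1/2}\cov_j(t_i,s_{ij}\mid o_i)\theta+O(1/n).
\]
Its conditional covariance is $\cov_j(t_i\mid o_i)+O(n^{-1/2})$. Unbiasedness of $\phi_i$ gives $E_j(t_is_{ij}^\T)=E_j(\phi_is_{ij}^\T)=E(\phi_iu_i^\T)$, and hence
\[
E_j\cov_j(t_i,s_{ij}\mid o_i)=E(u_{ij}u_i^\T).
\]
Apply the law of large numbers above, contiguity, and the central limit theorem for bounded independent summands. The conditional law of $\Xi_n$ is asymptotically normal, with covariance $B_j$ and with mean equal to the $j$th block of $\cI\theta-U_n$. Averaging over the posterior of $\theta$ proves \eqref{eq:post}.

\paragraph{Step 4: the redrawn population is nearby.}
Let $P'$ be the observable law of a population $\cP'$ drawn from prior 1. After rounding, the weighted empirical measure of its blocks with $b\le L$ converges in probability. The limit is within $\zeta$ in total variation of the rounded restriction of $G_1$, whose observable law is the rounded restriction of $P$.

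Consider a block with $b>L$, outside the exceptional cells of Step 1. Before and after redrawing, the rounded empirical law in each arm is close to the corresponding marginal of $\bar\nu_{1\kappa}$. The expected total variation distance is $O(\zeta+\sqrt{N/L})+o(1)$. Hence $E\|P'-P_n\|_*\le C\zeta+o(1)$, and
\begin{equation}\label{eq:near}
\pr\{\cP'\notin\cN_\delta(\cP_n)\}\le C\zeta/\delta+o(1).
\end{equation}

\paragraph{Step 5: conclusion.}
Put $\bar\phi=n^{-1}\sum_i\phi_i$, so that $\Xi_n=\sqrt n(\tau-\bar\phi)$. Define
\[
g_n(x)=\{1-\dist(\sqrt n\,\bar\phi+x,\sqrt n\,\cC_n)/\eta\}_+ .
\]
This function depends only on the data, is $\eta^{-1}$-Lipschitz, and has $\int g_n\le|\sqrt n\,\cC_n|_\eta$. Honesty gives $Eg_n(\Xi_n)\ge1-\alpha-o(1)$ under every prior.

Let $k_n(x)=E[g_n(x)1\{\cP'\in\cN_\delta(\cP_n)\}]$ under prior 1. Then $k_n$ is $\eta^{-1}$-Lipschitz, and $\int k_n$ is at most the supremum in part (a). The data have the same law under all priors, so \eqref{eq:post} and \eqref{eq:near} give
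\[
\int k_n\,\mathrm dN_{V_j'}\ge1-\alpha-(1+\eta^{-1})\omega(R)-C\zeta/\delta-o(1)\qquad(j=1,\dots,J).
\]
For each $\Sigma\in\cS(P)$, some $V_j'$ is within $C\zeta$ of $\Sigma+\Omega$, by \eqref{eq:shift}. The corresponding normal laws are within $C\sqrt\zeta$ in $W_1$. Given a small $\omega>0$, choose first $\zeta$ and then $R$ so that, for large $n$,
\[
\int k_n\,\mathrm dN_{\Sigma+\Omega}\ge1-\alpha-\omega\qquad\text{for all }\Sigma\in\cS(P).
\]
By (G3), (G1) and (G2), $\int k_n\ge v_\alpha\{\cS(P)\}-C\omega$. This proves (a).

For (b), let $\Sigma_1$ attain the maximum. Apply \eqref{eq:post} to the function $x\mapsto\ell\{\sqrt n(\widehat\tau-\bar\phi)-x\}$. By (F1), the Bayes risk under prior 1 is at least $\int\ell\,\mathrm dN_{V_1'}$, up to a multiple of $\omega(R)+o(1)$. Now use \eqref{eq:shift}, (F1) and \eqref{eq:near}, and let $R\to\infty$ and then $\zeta\to0$. \hfill$\square$

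\section{Proof of Theorem \ref{thm:est}}

\paragraph{Step 1: one block.}
We have $0\le H\le I$, $H\Pi=H$ and $(H^2)_{ii}\le H_{ii}\le4/\sqrt b$. Also $EW_q=0$ and $\cov(W_q)=\gamma_q\Pi$. Let $y_q$ be column $q$ of $y$. Expanding the definition of $T$ gives
\[
T-t=\sum_qd_qW_q^\T(\Pi-H)y_q+\sum_qd_q\Big\{\gamma_q\sum_iH_{ii}y_{qi}(1+W_{qi})-W_q^\T\diag(y_q)HW_q\Big\}.
\]
Each expression in braces has mean zero, because $EW_q^\T\diag(y_q)HW_q=\gamma_q\sum_iH_{ii}y_{qi}$. So $ET=t$. The bound $\|HW_q\|\le C\sqrt b$ gives $\|T\|\le Cb$.

Let $A$ be a symmetric matrix, and let $\iota_i$ denote coordinate vectors. Swapping units $i$ and $j$ changes $W_q^\T AW_q$ by $(W_{qj}-W_{qi})(\iota_i-\iota_j)^\T A(W_q+W_q^{ij})$. This has second moment at most $C\|A(\iota_i-\iota_j)\|^2$. By (F2), $\var(W_q^\T AW_q)\le C\|A\|^2$. Since $\|\diag(y_q)H\|^2\le4\sqrt b$, the second sum in the expansion has variance $O(\sqrt b)$. With $r=(\Pi-H)y$, it follows that
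\begin{equation}\label{eq:one}
b^{-1}\cov(T)=\Psi_e(r^\T r/b)+O(b^{-1/4}).
\end{equation}
The entries of $r$ are $O(b^{1/4})$, and $\|r\|^2\le Cb$. By (F3) and a subsequence argument, the $W_2$ distance between $b^{-1/2}(T-t)$ and the centered normal law with the same covariance tends to zero as $b\to\infty$, uniformly over blocks.

\paragraph{Step 2: learning across blocks.}
The matrix $\widehat\Gamma_{-m}$ is independent of $\psi_m$, so $\heff$ is unbiased. Define
\[
\Gamma_n=\Big(n^{-1}\sum_mE\psi_m\psi_m^\T+\lambda I\Big)^{-1}n^{-1}\sum_mE\psi_mT_m^\T,\qquad U_m=T_m-\Gamma_n^\T\psi_m .
\]
The summands $\psi_m\psi_m^\T$ and $\psi_mT_m^\T$ are independent across blocks and bounded in norm by $C$. The resolvent identity gives
\[
\|\Gamma_n\|+\|\widehat\Gamma_{-m}\|\le\frac C\lambda,\qquad E\|\widehat\Gamma_{-m}-\Gamma_n\|^2\le\frac C{n\lambda^4},\qquad\|\widehat\Gamma_{-m}-\widehat\Gamma_{-ml}\|\le\frac C{n\lambda^2},
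\]
where $\widehat\Gamma_{-ml}$ omits blocks $m$ and $l$. Each difference $\widehat U_m-U_m$ is centered given the other blocks. So, for $l\ne m$,
\[
E(\widehat U_m-U_m)^\T(\widehat U_l-U_l)=E\,\psi_m^\T(\widehat\Gamma_{-m}-\widehat\Gamma_{-ml})(\widehat\Gamma_{-l}-\widehat\Gamma_{-ml})^\T\psi_l=O(n^{-2}\lambda^{-4}).
\]
Therefore
\begin{equation}\label{eq:lin}
E\Big\|\sqrt n(\heff-\tau)-n^{-1/2}\sum_m(U_m-t_m)\Big\|^2\le\frac C{n\lambda^4}=Cn^{-1/2}.
\end{equation}
Let $\Phi_n(\Gamma)=n^{-1}\sum_m\cov(T_m-\Gamma^\T\psi_m)$. Completing the square shows that $\Phi_n(\Gamma_n)\le\Phi_n(\Gamma)+\lambda\Gamma^\T\Gamma$ for every $\Gamma$. Taking $\Gamma=0$ shows that $\Phi_n(\Gamma_n)$ is bounded. By \eqref{eq:lin}, $V_n=\Phi_n(\Gamma_n)+O(n^{-1/4})$.

\paragraph{Step 3: normality.}
For blocks with $b\le n^{1/4}$, the independent summands $U_m-t_m$ are $O(n^{1/4})$, so Lindeberg's theorem applies. Together with equality of second moments, it gives normal approximation in $W_2$. For larger blocks, $\Gamma_n^\T\psi_m=O(1)$ and Step 1 applies. Couple these blocks independently to normal vectors. The squared $W_2$ error for their sum is at most the $\pi_{[m]}$-weighted sum of the squared errors for the standardized blocks, which tends to zero. Now use \eqref{eq:lin}.

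\paragraph{Step 4: the estimated gain.}
We have $\Delta_n=n^{-1}\sum_m\{\cov(T_m^0)-\cov(U_m)\}+O(n^{-1/4})$. For $b\le n^{1/4}$, the summand equals $E\{(T_m^0)^{\otimes2}-U_m^{\otimes2}\}$. The corresponding empirical sum, divided by $n$, has variance at most
\[
Cn^{-2}\sum_{n_{[m]}\le n^{1/4}}(n_{[m]}^4+\lambda^{-4})=O(n^{-1/4}).
\]
Replacing $U_m$ by $\widehat U_m$ costs $O(n^{-1/4}\lambda^{-1})=O(n^{-1/8})$ in mean.

For $b>n^{1/4}$, put $A=2H-H^2$. By \eqref{eq:one}, the summand is $\Psi_e(y^\T Ay)+O(b^{3/4})$. Column $q$ of $\widehat y-y$ is $\diag(y_q)W_q$, and
\[
E\,W_q^\T\diag(y_q)A\diag(y_q)W_q\le C\tr A\le C\sqrt b .
\]
Since $0\le A\le I$, the Cauchy--Schwarz inequality gives $E\|\widehat y^\T A\widehat y-y^\T Ay\|\le Cb^{3/4}$. The total error from these blocks, divided by $n$, is $O(n^{-1/16})$.

\paragraph{Step 5: efficiency.}
By compactness, it suffices to show that $G_n\to G$ implies $\limsup w^\T V_nw\le w^\T V(G)w$ for each $w\in\R^F$. Fix a matrix $\Gamma$ with finitely many nonzero rows. Define $f(B)=b^{-1}\var\{w^\T(T-\Gamma^\T\psi)\}$ on finite blocks, and $f(B)=w^\T\Psi_e\{E_\nu\cov(Y\mid X)\}w$ on infinite blocks. This function is bounded and is continuous on each finite type.

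It is also upper semicontinuous at infinite blocks. The columns of $r$ are kernel ridge residuals, with an intercept and penalty $\sqrt b$. So, for every vector $\varphi$ of functions in the reproducing kernel space,
\[
r^\T r/b\le E_\nu\{Y-\varphi(X)\}^{\otimes2}+O(b^{-1/2})I .
\]
For infinite blocks, $E_\nu\cov(Y\mid X)$ satisfies the same bound with no remainder. The leading term is continuous in $\nu$. At the limiting block it can be made arbitrarily close to $E_\nu\cov(Y\mid X)$, because the Gaussian kernel space is dense in the continuous functions on $[0,1]^p$. Together with \eqref{eq:one}, this proves the semicontinuity. By Step 2 and the portmanteau theorem, $\limsup w^\T V_nw\le\int f\,\mathrm dG$.

For each type $a$, the coordinates of $T-T^0+h_a$ lie in the closure of $\cH_a$ and are invariant under relabeling. They can be approximated in $L^2(P_a)$ by linear combinations of the $\chi_k$. To see this, use Proposition~\ref{prop:swap}, approximate each $g$ by a polynomial for each assignment, and average over relabelings. The approximation carries over to \eqref{eq:swap}, because $(x,z^{ij},v_{-ij})$ and $(x,z,v_{-ij})$ have the same law, and averaging is a contraction.

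Choose $\Gamma$ to make this approximation for all types with $b\le L$. The other finite types contribute at most $C\|w\|^2G(L<b<\infty)$, which vanishes as $L\to\infty$. By \eqref{eq:V}, $\int f\,\mathrm dG$ can thus be made arbitrarily close to $w^\T V(G)w$. \hfill$\square$

\section{Proofs of Theorem \ref{thm:region} and Corollary \ref{cor}}

Take any sequence $\cP_n\in\mathfrak P_n$. Define $f_n$ and $\cS_n$ as we defined $\widehat f$ and $\widehat\cS$, with $P_n$ and $\Delta_n$ in place of $\widehat P$ and $\widehat\Delta$. The function $f_n$ is deterministic and convex, and $f_n(V_n)=0$. By Proposition~\ref{prop:basic} and Theorem~\ref{thm:est},
\[
\beta_n=(\log n)\sup_\Sigma|\widehat f(\Sigma)-f_n(\Sigma)|\to0\quad\text{in probability}.
\]
Suppose that $\beta_n<1$. By convexity of $f_n$, the map $\Sigma\mapsto(1-\beta_n)\Sigma+\beta_nV_n$ sends each of $\widehat\cS$ and $\cS_n$ into the other. Hence the Hausdorff distance between these sets tends to zero in probability.

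Pass to a subsequence along which $\cS_n\to\cS_\infty$, $V_n\to V_\infty\in\cS_\infty$ and $\Delta_n\to\Delta_\infty$. Then $\rho(\widehat\cS,\cdot)\to\rho(\cS_\infty,\cdot)$ uniformly, in probability. The boundary of $A(\cS_\infty)$ meets each ray once and avoids the origin, so it is null under every centered normal law. By Theorem~\ref{thm:est}, the coverage converges to $N_{V_\infty}\{A(\cS_\infty)\}\ge1-\alpha$. The sequence was arbitrary, so $\cC_n^*$ is honest.

Suppose now that $P_n\to P$. By Theorem~\ref{thm:est}, $\Omega=\Delta_\infty-\Delta(P)\ge0$. By compactness and continuity, each $\Sigma\in\cS_\infty$ equals $V^0(G')-\Delta_\infty$ for a profile with $\obs(G')=P$. Thus $\cS_\infty+\Omega\subset\cS(P)$. By (G3) and (G1), $v_\alpha(\cS_\infty)\le v_\alpha\{\cS(P)\}$.

The function $\rho$ is positive and uniformly continuous. So there is an $\eta>0$ such that $|A(\cS)|_\eta\le\vol A(\cS)+\epsilon$ for all $\cS\in\mathfrak S$. Bounded convergence gives $E\vol A(\widehat\cS)\to\vol A(\cS_\infty)\le v_\alpha(\cS_\infty)+\epsilon$. This proves the theorem.

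For the corollary, choose populations that nearly attain the outer supremum, extract a subsequence with convergent observable laws, and apply Theorems~\ref{thm:lower} and~\ref{thm:region}. \hfill$\square$

\section{Proofs of Proposition \ref{prop:wald} and Theorem \ref{thm:gap}}

\paragraph{Proposition \ref{prop:wald}.}
By the Neyman--Pearson lemma, $v_\alpha(\{\Sigma\})=\vol\mathcal E(\Sigma)$. By (F1), $\mathcal E(\overline\Sigma)$ is valid for all $\Sigma\le\overline\Sigma$. This proves the first claim in (a), and the case $F=1$ is immediate. If $DY\equiv\tau_0$ under $G$ and $\obs(G')=\obs(G)$, then
\[
V(G)-V(G')=\sum_a\frac1b\int(t-b\tau_0)^{\otimes2}\,\mathrm dG_a'+\int_{b=\infty}\cov_\nu(DY)\,\mathrm dG'\ge0 .
\]

For (b), equation \eqref{eq:V} gives $V(G)\le B$. Making the potential outcomes conditionally independent given $X$ within each block preserves $P$, and shows that $(1-1/Q)B\in\cS(P)$. Hence $v_\alpha\{\cS(P)\}\ge(1-1/Q)^{F/2}\vol\mathcal E(B)$. Finally, $(1-1/Q)^{Q-1}\ge1/\mathrm e$. \hfill$\square$

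\paragraph{Theorem \ref{thm:gap}.}
By Proposition~\ref{prop:basic}(c), $V(G)=D\{Q\diag(\bar S_{qq})-\bar S\}D^\T$. This gives the second inequality in \eqref{eq:pool}. Since the $g_f/\sqrt Q$ are orthonormal,
\[
\sum_{f\in\mathcal A}V(G)_{ff}=\frac4{Q^2}\sum_{f\in\mathcal A}(Q\tr\bar S-g_f^\T\bar Sg_f)\ge\frac4Q(|\mathcal A|-1)\tr\bar S .
\]
The law of total variance gives $V(G)_{ff}\le(4/Q)\var_P(g_f^\T Y^{\mathrm{obs}})$. This proves the first inequality.

\emph{The example.} Let $g_1$ and $g_2$ generate two main effects. Number the arms so that $(g_{1,q},g_{2,q})$ is $(1,1)$ for $q=1$ and $(1,-1)$ for $q=2$. Divide the arms into two classes of size $Q/2$ by the sign of $g_{1,q}g_{2,q}$. Let
\[
\cU_L=\{u\in\mathbb Z^Q:g_1^\T u=g_2^\T u=0,\ \|u\|_\infty\le L\}.
\]
Choose $L$ so large that $\vartheta=|\cU_{L-1}|/|\cU_L|\ge1-1/Q$, and put $s=1/(L+1)$. Let $P$ be the law of $s(U+\xi)$, where $U$ and $\xi$ are independent and uniform on $\cU_L$ and $\{\pm\iota_1,\pm\iota_2\}$. It is the observable law of blocks whose outcome columns are constant. By \eqref{eq:pool} with $\mathcal A=\{1,2\}$, every profile with this observable law has $\tr\bar S\le2s^2$.

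For $u\in\cU_{L-1}$ and an arm $q$, consider the block in which every unit has outcome vector $su$, except that coordinate $q$ is raised by $s$ for half of the units and lowered by $s$ for the others. Its observed vector is $s(u\pm\iota_q)$ with equal probabilities, and $\Psi_e\{S(B)\}=Qs^2d_qd_q^\T$. Both points lie in the support of $P$, because $\iota_q$ differs from one of $\pm\iota_1,\pm\iota_2$ by an element of $\cU_1$.

Take arms $q$ and $q'$ in different classes, and give weight $1/(2|\cU_L|)$ to each such block for $q$ and for $q'$. The observed points are all distinct, and each receives exactly its mass under $P$. Represent the remaining mass by blocks with constant columns. This shows that
\begin{equation}\label{eq:pair}
c\,(d_qd_q^\T+d_{q'}d_{q'}^\T)\in\cS(P),\qquad c=\vartheta Qs^2/2 .
\end{equation}

\emph{Part (a).} Let $A=\{Dx:\|x\|_1\le R\}$, where
\[
R=Qs\big[2/\sqrt\pi+2\{\log(1/\alpha)/Q\}^{1/2}\big].
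\]
By \eqref{eq:pool} and (F1), the coverage of $A$ is at least $\pr\{\sum_q(Q\bar S_{qq})^{1/2}|\xi_q|\le R\}$, with independent standard normal $\xi_q$. This sum has mean at most $2Qs/\sqrt\pi$ and Lipschitz constant at most $s\sqrt{2Q}$. Gaussian concentration shows that $A$ is valid.

The map $D$ is the projection on $1^\perp$, followed by $2/\sqrt Q$ times an isometry. The volume of a projection of a convex body on a hyperplane is at most half its surface area. So
\[
\vol(A)\le(4/Q)^{F/2}\,2^F\sqrt Q\,R^F/F!\,.
\]
Stirling's formula gives $\rad(A)\le\{4\sqrt{\mathrm e/(2\pi)}+o(1)\}R/Q$. The resulting constant is $8\sqrt{\mathrm e/2}/\pi<2.97$.

\emph{Part (b).} Let $A=\{x:x^\T\Lambda x\le1\}$ be valid, and put $\widetilde\Lambda=cD^\T\Lambda D$. By \eqref{eq:pair}, the $2\times2$ principal submatrix for two arms in different classes defines an ellipse of standard normal probability at least $1-\alpha$. Such an ellipse has area at least $2\pi\log(1/\alpha)$. So the determinant of the submatrix is at most $\{2\log(1/\alpha)\}^{-2}$. By (F1), we also have $\widetilde\Lambda_{qq}\le1/\chi^2_1(1-\alpha)$.

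Since $DD^\T=(4/Q)I$, the nonzero eigenvalues of $\widetilde\Lambda$ are those of $(4c/Q)\Lambda$. The null vector of $\widetilde\Lambda$ is the vector of ones, so their product is $Q$ times any principal minor of order $F$. Pair the arms across the two classes, delete one arm, and apply Fischer's determinant inequality:
\[
\det\{(4c/Q)\Lambda\}\le Q\,\{2\log(1/\alpha)\}^{-(F-1)}/\chi^2_1(1-\alpha).
\]
Hence $\rad(A)^2=(\det\Lambda)^{-1/F}\ge\{4\log(1/\alpha)-o(1)\}s^2$.

\emph{Part (c).} By \eqref{eq:pair}, $B\ge c\,d_qd_q^\T$ for all $q$. So $B$ is nonsingular and $d_q^\T B^{-1}d_q\le1/c$. Summing over $q$ gives $\tr B^{-1}\le Q^2/(4c)$. Therefore
\[
(\det B)^{1/F}\ge F/\tr B^{-1}\ge2\vartheta s^2F/Q\ge s^2 ,
\]
where the last step uses $Q\ge4$. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{a1} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
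\bibitem{a2} Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem{a3} Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. \emph{Ann. Statist.} 42, 850--871.
\bibitem{b1} Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026a). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.
\bibitem{b2} Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2026b). On the efficiency of highly stratified experiments. arXiv:2307.15181.
\bibitem{b3} Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
\bibitem{d1} Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. \emph{J. R. Stat. Soc. B} 77, 727--753.
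\bibitem{d2} Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 159--179.
\bibitem{e1} Elliott, G., M\"uller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.
\bibitem{f1} Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.
\bibitem{f2} Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{J. R. Stat. Soc. B} 80, 1035--1056.
\bibitem{g1} Gao, Z., Ge, S. and Qian, J. (2025). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. \emph{Proceedings of AISTATS}.
\bibitem{h1} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
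\bibitem{h2} Harshaw, C., Middleton, J. A. and S\"avje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
\bibitem{l1} Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112, 1759--1769.
\bibitem{l2} Liu, H., Ren, J. and Yang, Y. (2021). Randomization-based joint central limit theorem and efficient covariate adjustment in randomized block $2^K$ factorial experiments. arXiv:2103.04050.
\bibitem{l3} Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Ann. Statist.} 53.
\bibitem{m1} Mukerjee, R., Dasgupta, T. and Rubin, D. B. (2018). Using standard tools from finite population sampling to improve causal inference for complex experiments. \emph{J. Amer. Statist. Assoc.} 113, 868--881.
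\bibitem{n1} Neyman, J. (1935). Statistical problems in agricultural experimentation. \emph{Suppl. J. R. Stat. Soc.} 2, 107--180.
\bibitem{p1} Park, C. and Kang, H. (2021). A more efficient, doubly robust, nonparametric estimator of treatment effects in multilevel studies. arXiv:2110.07740.
\bibitem{p2} Pashley, N. E. and Miratrix, L. W. (2021). Insights on variance estimation for blocked and matched pairs designs. \emph{J. Educ. Behav. Stat.} 46, 271--296.
\bibitem{p3} Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.
\bibitem{r1} Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.
\bibitem{r2} Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}
\bibitem{r3} Robins, J. M. (1988). Confidence intervals for causal parameters. \emph{Stat. Med.} 7, 773--785.
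\bibitem{r4} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\bibitem{s1} Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. \emph{Econometrica} 93, 1779--1810.
\bibitem{s2} Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\bibitem{v1} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{w1} Wang, R., Wang, Q., Miao, W. and Zhou, X. (2020). Sharp bounds for variance of treatment effect estimators in the finite population in the presence of covariates. arXiv:2011.09829.
\bibitem{y1} Yates, F. (1937). \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science.
\bibitem{y2} Yu, H., Zhu, K. and Liu, H. (2024). Sharp variance estimator and causal bootstrap in stratified randomized experiments. arXiv:2401.16667.
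\end{thebibliography}

\end{document}
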